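# Spline Likelihood Estimation for Panel Count Data When Appointments Depend on the Outcome

Claude

*Autonomous unpublished manuscript*

We study the monotone spline estimators of Lu, Zhang, and Huang (2009) for the model $E[N(t)|Z]=\Lambda_0(t)\exp(\beta_0^TZ)$ when each visit is booked at the preceding one, by an unknown rule that may use earlier counts and an unobserved frailty. Suppose that the date of the last visit is noninformative. We show that the Poisson working likelihood has the correct target under every such rule if and only if the forecast event rate, relative to the baseline, does not depend on the forecast horizon. This martingale property holds for mixed Poisson processes and for many others. Under it and regularity conditions, the unmodified spline likelihood estimator keeps its usual rate, and with undersmoothing its regression coefficients are asymptotically normal. The pseudo-likelihood estimator, in contrast, is inconsistent under some rule for every process. In the one-sample problem with positive forecasts, no estimator that is consistent under these conditions can cover a further process. We also treat an informative last visit under connectivity conditions. A date fixed at entry is handled by conditioning. Arbitrary dropout after a common time biases the population fit of the mean curve by an amount that decays exponentially as one moves back from that time.

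KEY WORDS: Counting process; Feedback; Frailty; Informative observation times; Martingale; Monotone splines; Working likelihood.

## 1. INTRODUCTION

Panel count data record how many recurrent events have occurred between successive visits. In follow-up studies such as those of bladder tumors, the visits are rarely fixed in advance. A physician who finds new tumors may book the next examination sooner, and may also act on signs of frailty that never enter the data file. The visit times then depend both on past outcomes and on unobserved heterogeneity.

The standard regression model for such data is the proportional mean model

$$E[N(t)|Z]=\Lambda_0(t)\exp(\beta_0^TZ).\tag{1}$$

Wellner and Zhang (2007) fitted (1) by a pseudo-likelihood and by a likelihood, both derived from a Poisson process. Lu, Zhang, and Huang (2009) made these methods practical by writing $\log\Lambda$ as a monotone spline. Both papers show that the Poisson assumption is unnecessary when the visits are independent of $N$ given $Z$, and they prefer the likelihood for its efficiency. The second paper ends by asking for an extension to patients whose disease brings them to the clinic more often.

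Most work on informative visits builds new estimators. One approach models the visit process, through a shared frailty (Sun, Tong, and He 2007; Zhao, Tong, and Sun 2013) or through inverse intensity weights (Bůžková 2010). Another puts the visit history into the mean model (Deng, Liu, and Zhao 2015). Closest to this article are Huang, Wang, and Zhang (2006) and Wang, Ma, and Yan (2013), who leave the visit process unspecified. The former use a conditional likelihood. The latter impute counts within each interval, much as an EM algorithm for the Poisson likelihood does, and obtain asymptotic normality. In both papers the dependence passes through a frailty that is constant in time, and the counts do not feed back into the schedule. Feedback from observed outcomes is ignorable for a correctly specified likelihood (Grüger, Kay, and Schumacher 1991), but it generally causes bias when the dependence structure is misspecified (Lipsitz et al. 2002).

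In this article we ask which processes allow the two original estimators to be used, without any change, whatever the booking rule. For the pseudo-likelihood the answer is none. For the likelihood, with a noninformative last visit, the answer is exactly the processes whose relative event rate is a martingale. The likelihood may then be badly misspecified and the visits nonignorable, yet the biases of the separate increments cancel. To our knowledge this characterization is new, as are the accompanying impossibility theorem, the spline asymptotics under feedback, and the exponential bound for dropout.

Two ingredients have precedents. After summation by parts, the Poisson score consists of the quasi-differences that Chamberlain (1992) and Wooldridge (1997) introduced for panels with feedback. Bonhomme, Dano, and Graham (2026) characterize all such robust moments for a given outcome model, whereas we fix the estimator and characterize the outcome processes. Martingale random effects were used for dropout by Diggle, Farewell, and Henderson (2007), and martingale properties of mixed Poisson intensities are classical (Pfeifer and Heller 1987).

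Section 2 defines appointment schemes and the estimators. Section 3 states the results, and Section 4 works out an example exactly. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. APPOINTMENT SCHEMES AND SPLINE ESTIMATORS

Let $N$ be a right-continuous, nondecreasing, integer-valued process on $[0,\tau]$ with $N(0)=0$, satisfying (1). It is adapted to a filtration $(\mathcal F_t)$ that satisfies the usual conditions, and $Z\in\mathbb R^d$ is $\mathcal F_0$-measurable. The filtration may contain frailties, markers and randomization, none of which need be recorded.

Fix $0<\sigma<\tau$. A *calendar* is a set $S\subset[\sigma,\tau]$ that contains $\tau$ and is a finite union of disjoint closed intervals, some of which may be single points. An *appointment scheme* on $S$ is a sequence $0=T_0<T_1<\dots<T_K$ with $K\ge1$ and $T_j\in S$ for $j\ge1$, such that:

* the gaps $T_j-T_{j-1}$ are at least some constant $s_0>0$;
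* $T_j$ and the event $\{K=j\}$ are $\mathcal F_{T_{j-1}}$-measurable, with the convention $T_j=T_K$ for $j>K$.

Thus the next date is chosen at the current visit, from any information then available. Schedules that depend on $N$ only through a frailty are included by putting the schedule and the frailty in $\mathcal F_0$.

We call $Y=T_K$ the *exit time*. The exit is *fixed at entry* if $Y$ is $\mathcal F_0$-measurable. It is *noninformative* if, in addition,

$$E[N(Y)|Z,Y]=\Lambda_0(Y)\exp(\beta_0^TZ).\tag{2}$$

A close-out visit at $\tau$ is an example. So is a close-out visit on a common date in a trial with independent staggered entry.

We say that $N$ has *property* $\mathrm M(S)$ if for each $s\in S\cup\{0\}$ with $s<\tau$ there is a random variable $\xi_s$ such that

$$E[N(t)-N(s)|\mathcal F_s]=\xi_s\{\Lambda_0(t)-\Lambda_0(s)\}\quad\text{a.s., for all }t\in S,\ t>s.\tag{3}$$

The tower property shows that $\xi$ is then a martingale. Conversely, (3) holds whenever $N$ has compensator $\int_0^t\xi_u\,d\Lambda_0(u)$ with $\xi$ a nonnegative martingale. This covers mixed Poisson processes with any mixing law, frailties that evolve as martingales, and versions of these with events in batches. Property (3) also holds for a random number of events placed at independent times with distribution function $\Lambda_0/\Lambda_0(\tau)$, so underdispersion is allowed. It fails for a frailty that reverts to its mean.

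We observe $n$ independent copies of $X=(Z,K,(T_j,N(T_j))_{j\le K})$, with law $P$ and empirical measure $\mathbb P_n$. For a function $h$ write $\Delta h_j=h(T_j)-h(T_{j-1})$. Sums over $j$ run from $1$ to $K$ unless stated otherwise. Put $g=\log\Lambda$, $\Lambda(0)=0$ and $\theta=(\beta,g)$. The pseudo-likelihood and likelihood criteria are

$$m^{ps}(\theta)=\sum_j\big[N(T_j)\{\beta^TZ+g(T_j)\}-e^{\beta^TZ+g(T_j)}\big],\tag{4}$$

$$m(\theta)=\sum_j\Delta N_j\log\Delta\Lambda_j+N(Y)\beta^TZ-e^{\beta^TZ}\Lambda(Y).\tag{5}$$

The spline estimators maximize $\mathbb P_nm^{ps}$ and $\mathbb P_nm$ over $\beta\in\mathbb R^d$ and $g=\sum_{k=1}^{q_n}\alpha_kB_k$ with $\alpha_1\le\dots\le\alpha_{q_n}$, where the $B_k$ are B-splines of order $l$ on $[\sigma,\tau]$. We denote the likelihood estimator by $(\hat\beta_n,\hat\Lambda_n)$.

For an informative exit we also use a spline version of the procedure of Huang, Wang, and Zhang (2006). Let $\tilde g_n$ maximize $\mathbb P_nm^c$ over the same splines, where

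$$m^c(g)=\sum_j\Delta N_j\log\{\Delta\Lambda_j/\Lambda(Y)\}.\tag{6}$$

Put $\bar R(g)=N(Y)e^{-g(Y)}$. Let $(\tilde a_n,\tilde\beta_n)$ maximize $\mathbb P_n\{\bar R(\tilde g_n)(a+\beta^TZ)-e^{a+\beta^TZ}\}$, and set $\tilde\Lambda_n=\exp(\tilde a_n+\tilde g_n)$. The result does not depend on the additive constant in $\tilde g_n$, which (6) leaves undetermined.

## 3. ASYMPTOTIC RESULTS

Let $\mu(B)=E\sum_j1_B(T_j)$. We measure error by

$$d_1^2\{(\beta,\Lambda),(\beta_0,\Lambda_0)\}=|\beta-\beta_0|^2+\int(\Lambda-\Lambda_0)^2d\mu .$$

The letters $c$ and $C$ denote positive constants that may change from line to line. The first three conditions are assumed throughout.

C1: The interior knots are simple, the knot intervals have lengths of exact order $1/q_n$, and $q_n\asymp n^\nu$ with $0<\nu<1/2$. The end points of the nondegenerate intervals of $S$ are knots.

C2: $\Lambda_0$ has a bounded $r$th derivative on $[0,\tau]$ for an integer $2\le r\le l$, and $\Lambda_0'\ge c$.

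C3: $Z$ is bounded and $N(\tau)$ has moments of all orders.

**Theorem 1 (Characterization).** Let $S$ be a calendar.

(a) If $\mathrm M(S)$ holds, then under every appointment scheme on $S$ with noninformative exit, $(\beta_0,\Lambda_0)$ maximizes $Pm$ over all $\beta$ and all finite nondecreasing $\Lambda$ with $\Lambda(0)=0$.

(b) If $\mathrm M(S)$ fails, there is an appointment scheme on $S$, with at most three visits and $Y=\tau$, under which $(\beta_0,\Lambda_0)$ does not maximize $Pm$ and the spline likelihood estimator is inconsistent in $d_1$.

(c) For every process $N$ there is an appointment scheme on $[\sigma,\tau]$, with at most three visits and $Y=\tau$, under which the spline pseudo-likelihood estimator is inconsistent in $d_1$.

**Remark 1.** The mechanism is visible in the score. Let $R_j=\Delta N_j/\Delta\Lambda_{0j}$. For a direction $v=(b,f)$ in $(\beta,g)$, put $h(t)=\Lambda_0(t)\{b^TZ+f(t)\}$ and $h(0)=0$. The derivative of (5) at the truth is

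$$\dot m[v]=\sum_jR_j\Delta h_j-e^{\beta_0^TZ}h(Y).\tag{7}$$

Each $R_j$ is biased by the selection. Under $\mathrm M(S)$, however, every $R_j$ may be replaced in expectation by $R_K$ (Lemma A1), and the sum telescopes to give

$$P\dot m[v]=E[h(Y)(R_K-e^{\beta_0^TZ})].$$

Only the last visit can therefore cause bias.

**Remark 2.** The Poisson weights are the only interval weights with this property. Take a mixed Poisson process without covariates, with a nondegenerate $\mathcal F_0$-measurable frailty $\gamma$ of mean one. Consider $\sum_jw(T_{j-1},T_j)(R_j-1)$ for a fixed function $w$. Let the exit be at $t$, with an extra visit at $s<t$ exactly when $\gamma>1$. The mean is $E(\gamma-1)^+\{w(0,s)+w(s,t)-w(0,t)\}$. It vanishes for all $s<t$ only if $w(s,t)=h(t)-h(s)$ for some $h$, which is the form (7).

For rates and limit laws we need three further conditions.

C4: $\mu$ is at least $c$ times Lebesgue measure on $S$, and has an atom at each isolated point of $S$.

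C5: There are constants $c>0$ and $c_p<\infty$ such that, for all Borel sets $B$ and all $p\ge1$,

$$E\sum_j\Delta N_j1_B(T_j)\ge c\mu(B),\qquad E\sum_j\{1+N(Y)\}^p1_B(T_j)\le c_p\mu(B).$$

C6: If $f$ is a Borel function and $b^TZ=f(T_j)$ a.s. on $\{K\ge j,\Delta N_j>0\}$ for every $j$, then $b=0$.

**Remark 3.** These conditions involve only the law of the observed data. C5 says that no date is reserved for subjects with vanishing or extreme counts. The booking rule need not be smooth, and it may be a deterministic function of the counts.

Let $\ddot m$ be the second derivative of (5) at the truth, and let $H=-P\ddot m$. Put $\epsilon_n=(q_n/n)^{1/2}+q_n^{-r}$.

**Theorem 2 (Rate of Convergence and Asymptotic Normality).** Suppose that $\mathrm M(S)$ and C4–C6 hold, and that the visits form an appointment scheme on $S$ with noninformative exit. Then the spline likelihood estimator exists with probability tending to one, and

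$$d_1\{(\hat\beta_n,\hat\Lambda_n),(\beta_0,\Lambda_0)\}=O_p(\epsilon_n).$$

For $\nu=1/(1+2r)$ the rate is $n^{-r/(1+2r)}$. If $1/(2r)\le\nu<1/3$, then

$$\sqrt n(\hat\beta_n-\beta_0)\to_dN(0,\Sigma),\qquad\Sigma_{ik}=P(\dot m[v_i]\dot m[v_k]),$$

where $v_i\in\mathbb R^d\times L_2(\mu)$ is the unique solution of $H(v_i,(b,f))=b_i$ for all $(b,f)$. For these $\nu$, the $\beta$-block of the ordinary sandwich matrix in the parameters $(\beta,\alpha)$ converges in probability to $\Sigma$. A generalized inverse is used if $S$ does not determine every $\alpha_k$.

The next result shows that the failure in Theorem 1(b) is not peculiar to the Poisson likelihood.

**Theorem 3 (Nonidentifiability).** Suppose that there are no covariates, that $\mathrm M(S)$ fails, and that $E[N(\tau)-N(t)|\mathcal F_s]>0$ a.s. whenever $s<t<\tau$. Then there are a calendar $S'\subset S$ of at most three dates, an appointment scheme for $N$ on $S'$ with $Y=\tau$, and a second process $N^\dagger$ with its own filtration and scheme, such that:

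(i) the two sets of panel count data have the same law;

(ii) $N^\dagger$ and its scheme satisfy the hypotheses of Theorem 2 on $S'$;

(iii) the mean functions of $N$ and $N^\dagger$ differ at a date in $S'$.

Hence every estimator that is consistent under the hypotheses of Theorem 2 is inconsistent for $N$ under this scheme.

We now relax the assumption on the exit. An exit that depends on the initial frailty requires the visit times to be connected, in the following sense.

C7: For all $f\in L_2(\mu)$, $\ E\sum_{j\ge2}\Delta N_j(\Delta f_j)^2\ge c\inf_a\int(f-a)^2d\mu$.

**Theorem 4 (Exit Fixed at Entry).** Suppose that $\mathrm M(S)$, C4, C5 and C7 hold and that $\mathrm{Var}(Z)$ is nonsingular. Let the visits form an appointment scheme on $S$ whose exit is fixed at entry but need not satisfy (2). Then

$$d_1\{(\tilde\beta_n,\tilde\Lambda_n),(\beta_0,\Lambda_0)\}=O_p(\epsilon_n).$$

If $1/(2r)\le\nu<1/3$, then $\sqrt n(\tilde\beta_n-\beta_0)$ is asymptotically normal with mean zero. Its influence function is the $\beta$-part of (A7) below.

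**Remark 4.** On a finite calendar, join two dates if they are consecutive visits enclosing an event with positive probability. C7 says that this graph is connected. The corresponding fixed-effects Poisson estimator for economic panels is generally inconsistent under feedback (Blundell, Griffith, and Windmeijer 2002). It succeeds here because feedback changes how $(0,Y]$ is divided but leaves the total exposure unchanged.

Finally, we allow arbitrary dropout after a common time $\tau_1\le\tau$. Suppose that every subject has a visit at or after $\tau_1$, and let $T_J$ be the first such visit. Assume that $T_1,\dots,T_J$ form an appointment scheme on $S$ with gaps in $[s_0,s_1]$. Later visits are $s_0$-separated, but they and the exit may depend on $N$ in any way, even on its future. Connectivity is now required locally.

C8: There is a constant $c_1$ such that, for every $I=[x,x+2s_1]$ with $0<x\le\tau_1-3s_1$ and every bounded Borel function $f$,

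$$\inf_aE\sum_j\Delta N_j\{f(T_{j-1})-a\}^21_I(T_{j-1})\le c_1E\sum_j\Delta N_j(\Delta f_j)^21_I(T_{j-1}).$$

For example, C8 holds if visits fall on multiples of $s_0$ and, for any two successive multiples, the expected count between them from subjects attending both is bounded below.

**Theorem 5 (Localization of Dropout Bias).** In this setting suppose that $\mathrm M(S)$ and C8 hold. Let $(\beta^*,\Lambda^*)$ be any maximizer of $Pm$ over the set in Theorem 1(a). Put $e_0=Ee^{\beta_0^TZ}$ and $\kappa=Ee^{\beta^{*T}Z}/e_0$. Then, for all $x\le\tau_1$,

$$E\sum_j\Delta N_j\{\kappa\Lambda^*(T_j)-\Lambda_0(T_j)\}^21\{T_j\le x\}\le Ce^{-c(\tau_1-x)}.$$

The constants depend only on $s_0,s_1,c_1,e_0$ and the upper and lower bounds of $\Lambda_0'$. In particular, they do not depend on $\tau_1$, $\tau$ or the dropout mechanism.

**Remark 5.** Without covariates $\kappa=1$. With covariates, the theorem compares the fitted marginal mean $e_0\kappa\Lambda^*$ with the true one. It concerns the population fit, and it does not assert that $\beta^*$ is close to $\beta_0$.

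## 4. AN EXACT EXAMPLE

Let $N$ be mixed Poisson with a standard exponential frailty $\gamma$ and $\Lambda_0(t)=t$. Everyone is seen at times 1 and 4, and an extra visit is booked at time 2 on the event $A=\{N(1)\ge1\}$. Then

$$P(A)=\tfrac12,\qquad E(\gamma|A)=\tfrac32,\qquad E(\gamma|A^c)=\tfrac12,\qquad E[N(1)|A]=2 .$$

Every increment observed after time 1 is thus biased by 50%, upward on $A$ and downward on $A^c$.

The pseudo-likelihood fits the mean count among those who attend. Its limit at times $(1,2,4)$ is $(1,3.5,4)$. For the likelihood, let $x,y,z$ be the increments of $\Lambda$ over $(0,1]$, $(1,2]$ and $(2,4]$. Then

$$Pm=\log x+\tfrac34\log y+\tfrac32\log z+\tfrac34\log(y+z)-(x+y+z),$$

which is maximized at the true value $(x,y,z)=(1,1,2)$.

Now add a control arm with the same event process, in which the extra visit is booked by tossing a fair coin. There is no treatment effect, and the visit times have the same law in both arms. The pseudo-likelihood estimate of the mean ratio nevertheless converges to $(1+7/4+4)/(1+1+4)=9/8$. The likelihood estimate converges to 1.

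## 5. FINAL REMARKS AND FURTHER PROBLEMS

Under independent visits, the choice between the two estimators of Lu, Zhang, and Huang (2009) is a matter of efficiency. Under appointments it is a matter of validity. If the relative event rate is a martingale, a close-out visit on a noninformative date allows the physician to schedule all other visits freely, and the existing likelihood fit needs no change.

Several problems remain. Unplanned visits prompted by symptoms are not appointments, and our results do not cover them. Theorem 5 does not treat dropout spread over the whole follow-up. Our normality proof stops just short of $\nu=1/3$, the order used in the simulations of Lu, Zhang, and Huang, because it requires the order constraints to be inactive. We have not studied finite-sample performance.

## APPENDIX: PROOFS AND TECHNICAL DETAILS

We write $q=q_n$ and $W=1+N(Y)$. Note that $K\le\tau/s_0$ and $c\le\Delta\Lambda_{0j}\le C$.

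**Lemma A1.** Under $\mathrm M(S)$ and an appointment scheme on $S$,

$$E(R_j|\mathcal F_{T_{j-1}})=E(R_K|\mathcal F_{T_{j-1}})=\xi_{T_{j-1}}\quad\text{on }\{K\ge j\}.$$

Consequently, if each $w_j$ is $\mathcal F_{T_{j-1}}$-measurable and the $w_j$ are bounded or nonnegative, then

$$E\Big(\sum_jR_jw_j\Big|\mathcal F_0\Big)=E\Big(R_K\sum_jw_j\Big|\mathcal F_0\Big),\qquad E(R_K|\mathcal F_0)=\xi_0.\tag{A1}$$

*Proof.* For $t\in S$ take a right-continuous version of the martingale $s\mapsto E[N(t)|\mathcal F_s]$. Define $\xi_s$ by (3) with $t=\tau$, so that $\xi$ is right-continuous. The set $S\cup\{0\}$ has a countable subset from which each of its other points can be approached from the right. Hence, for fixed $t$, (3) holds simultaneously for all $s<t$ in $S\cup\{0\}$, almost surely.

By optional sampling, for a stopping time $T$ with values in $S\cup\{0\}$,

$$E[N(U)-N(T)|\mathcal F_T]=\xi_T\{\Lambda_0(U)-\Lambda_0(T)\}\quad\text{on }\{U>T\}$$

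whenever $U\in S$ is constant. The identity extends to finitely valued $\mathcal F_T$-measurable $U\in S$. Approximating from above within $S$ extends it to all $\mathcal F_T$-measurable $U\in S$.

The choice $(T,U)=(T_{j-1},T_j)$ gives $E(R_j|\mathcal F_{T_{j-1}})=\xi_{T_{j-1}}$. The event $\{K>j\}$ belongs to $\mathcal F_{T_{j-1}}$, and on it $T_j<\tau$. Combining the choices $(T_{j-1},T_j)$, $(T_j,\tau)$ and $(T_{j-1},\tau)$ gives $E(\xi_{T_j}|\mathcal F_{T_{j-1}})=\xi_{T_{j-1}}$ on this event. Since $R_K=R_j$ on $\{K=j\}\in\mathcal F_{T_{j-1}}$, backward induction on $j$ proves the assertion about $R_K$. Then (A1) follows term by term. ∎

If the exit is fixed at entry, (A1) gives

$$E\Big(\sum_jR_j\Delta h_j\Big|\mathcal F_0\Big)=\xi_0h(Y)\tag{A2}$$

for every bounded $h$ with $h(0)=0$, where $h$ may also depend on $Z$. Taking $h=\Lambda_0$ shows that $E[N(Y)|\mathcal F_0]=\xi_0\Lambda_0(Y)$. Thus (2) is equivalent to $E(\xi_0|Z,Y)=e^{\beta_0^TZ}$. In all cases (1) gives $E(\xi_0|Z)=e^{\beta_0^TZ}$.

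### Proof of Theorem 1 (Characterization)

(a) Put $\Gamma=e^{\beta^TZ}\Lambda$ and $\Gamma_0=e^{\beta_0^TZ}\Lambda_0$. The inequality $\log x\le x-1$ gives

$$m(\theta)-m(\theta_0)\le e^{-\beta_0^TZ}\sum_jR_j\Delta\Gamma_j-N(Y)-\Gamma(Y)+\Gamma_0(Y).$$

The right side has mean zero by (A2) and (2).

(b) Write $R(s,t)=\{N(t)-N(s)\}/\{\Lambda_0(t)-\Lambda_0(s)\}$. The ratio $R(s,\tau)$ is a weighted average of $R(s,t)$ and $R(t,\tau)$. So if $\mathrm M(S)$ fails, there are $s\in S\cup\{0\}$ and $t\in S$ with $s<t<\tau$ such that

$$U=E[R(s,t)-R(t,\tau)|\mathcal F_s]$$

is not a.s. zero. By (1), $EU=0$, so $A=\{U>0\}$ has positive probability.

Schedule visits at $s$ (if $s>0$) and at $\tau$, and add a visit at $t$ exactly on $A$. By (7), the derivative of $Pm$ with respect to $g(t)$ at the truth is $\Lambda_0(t)EU^+>0$. Increasing $g_0(t)$ by a small amount therefore gives a point $\theta'$, still increasing on the visit dates, with $Pm(\theta')>Pm(\theta_0)$.

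For large $n$, the values of $\theta'$ at these dates are attained by a spline with ordered coefficients. Hence every maximizer $\hat\theta$ satisfies $\mathbb P_nm(\hat\theta)\ge\mathbb P_nm(\theta')\to Pm(\theta')$. Each visit date has positive $\mu$-mass, so in a small $d_1$-neighborhood of $\theta_0$ we have $|m(\theta)-m(\theta_0)|\le CWd_1(\theta,\theta_0)$. It follows that, with probability tending to one, no maximizer lies in a sufficiently small fixed neighborhood of $\theta_0$.

(c) There are $\sigma\le s<t<\tau$ such that $U=E[N(t)|\mathcal F_s]-\Gamma_0(t)$ is not a.s. zero. Otherwise, letting $t\downarrow s$ would give $N=\Gamma_0$ on $[\sigma,\tau)$, which is impossible for an integer-valued path. Again $EU=0$. Use the scheme of part (b) with $A=\{U>0\}$. The derivative of $Pm^{ps}$ with respect to $g(t)$ is $EU^+>0$, and the argument of part (b) applies. ∎

### A Lemma on Spline Maximizers

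Let $\varphi(x)=\log(1-e^{-x})$ for $x>0$ and $\varphi(x)=-\infty$ otherwise, with $0\cdot\infty=0$. With $\eta=\beta^TZ+g(Y)$,

$$m^c=\sum_j\Delta N_j\{g(T_j)-g(Y)\}+\sum_{j\ge2}\Delta N_j\varphi(\Delta g_j),\qquad m=m^c+N(Y)\eta-e^\eta.\tag{A3}$$

Both criteria thus extend to concave functions of arbitrary, not necessarily monotone, $g$.

For $v=(b,f)$ put

$$\|v\|^2=|b|^2+\int f^2d\mu,\qquad|v|_\infty=|b|+\sup_S|f|,\qquad a(v)^2=|b|^2+\sum_jf(T_j)^2 .$$

Since $\Delta g_{0j}\ge c$ for $j\ge2$, there is a fixed $|\cdot|_\infty$-neighborhood of $\theta_0$ on which the derivative of order $k\le3$ of either criterion, in directions $v_1,\dots,v_k$, is at most $CW\prod_ia(v_i)$ in absolute value. By C5, $PW^pa(v)^2\le C_p\|v\|^2$ for every $p$.

In the next lemma $m$ stands for either criterion. For (5), let $\mathcal H=\mathbb R^d\times L_2(\mu)$. For (6), omit $b$, let $\mathcal H=\{f\in L_2(\mu):\int fd\mu=0\}$, and add a constant to the maximizer so that $\hat\theta-\theta_0\in\mathcal H$. The proof uses the representer method of Shen (1997).

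**Lemma A2.** Assume C4 and C5. Suppose that $P\dot m[v]=0$ and $H(v,v)\ge c\|v\|^2$ on $\mathcal H$. Then a maximizer $\hat\theta$ exists with probability tending to one, $\|\hat\theta-\theta_0\|=O_p(\epsilon_n)$, and $|\hat\theta-\theta_0|_\infty=O_p(q^{1/2}\epsilon_n)=o_p(1)$. If $1/(2r)\le\nu<1/3$, then every continuous linear functional $\ell$ on $\mathcal H$ satisfies

$$\ell(\hat\theta-\theta_0)=\mathbb P_n\dot m[v_\ell]+o_p(n^{-1/2}),\qquad\text{where }H(v_\ell,\cdot)=\ell .$$

*Proof. Step 1: spline facts.* We use two standard facts for knots satisfying C1 (Schumaker 1981, Chapters 4 and 6).

* The coefficient of a B-spline that is nonzero on a knot interval is at most $Cq^{1/2}$ times the $L_2$ norm of the spline on that interval.
* There is a spline $g_n$ with $\sup|g_n-g_0|=O(q^{-r})$ and $\sup|g_n'-g_0'|=O(q^{1-r})$.

Apply the first fact to $g_n'-g_0'(t)$ on a knot interval containing $t$. It shows that each B-spline coefficient of $g_n'$ is within $O(1/q)$ of a value of $g_0'\ge c$. Consecutive coefficients of $g_n$ therefore increase by at least $c/q$. Put $\theta_n=(\beta_0,g_n)$. In case (6), shift $g_n$ by a constant so that $\theta_n-\theta_0\in\mathcal H$.

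Consider the span of the following functions: the B-splines that are nonzero on a nondegenerate interval of $S$, and, for each isolated point of $S$, the sum of the B-splines that are nonzero there. For large $n$, every spline agrees on $S$ with exactly one member of this span. Let $\mathcal V_n$ consist of the elements of $\mathcal H$ whose function part lies in the span. By C4 and the first fact, for $v\in\mathcal V_n$ both $|v|_\infty$ and every B-spline coefficient of $v$ are at most $Cq^{1/2}\|v\|$. An orthonormal basis $(e_k)$ of $\mathcal V_n$ therefore satisfies $\sum_ka(e_k)^2\le Cq$.

*Step 2: expansions.* Compute variances in this basis. A linear form bounded by $CW^pa(v)$ differs from its empirical mean, after taking expectations, by $O_p\{(q/n)^{1/2}\}$ in norm on $\mathcal V_n$. For a bilinear form bounded by $CW^pa(v)a(w)$, the corresponding Frobenius norm is $O_p(q/\sqrt n)=o_p(1)$. In particular, $\mathbb P_nW^pa(v)^2\le O_p(1)\|v\|^2$ uniformly on $\mathcal V_n$.

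Together with the bound on third derivatives, this gives

$$|\mathbb P_n\ddot m_\theta[v,w]+H(v,w)|\le O_p(1)\big(q/\sqrt n+|\theta-\theta_0|_\infty\big)\|v\|\|w\|,\tag{A4}$$

uniformly over $v,w\in\mathcal V_n$ and $\theta$ in the fixed neighborhood. Since $|\theta_n-\theta_0|_\infty=O(q^{-r})$, we also have, uniformly over $w\in\mathcal V_n$,

$$\mathbb P_n\dot m_{\theta_n}[w]=\mathbb P_n\dot m[w]-H(\theta_n-\theta_0,w)+O_p(q^{1/2-r}n^{-1/2}+q^{-2r})\|w\|.\tag{A5}$$

The right side of (A5) is $O_p(\epsilon_n)\|w\|$.

*Step 3: the rate.* Fix $D>0$. On the ball $\|v\|\le D\epsilon_n$ in $\mathcal V_n$ we have $|v|_\infty\le CDq^{1/2}\epsilon_n\to0$. By (A4) and (A5), with probability tending to one, the criterion is strictly concave on this ball and

$$\mathbb P_nm(\theta_n+v)-\mathbb P_nm(\theta_n)\le O_p(\epsilon_n)\|v\|-c\|v\|^2 .$$

For large $D$, with probability arbitrarily close to one, the difference is negative on the boundary of the ball. By concavity it is then negative outside. The feasible splines, restricted to $S$, form a closed polyhedral cone that contains $g_n$. Hence a constrained maximizer exists, and all constrained maximizers agree on $S$ with a point of the ball. The unconstrained maximizer $\check\theta$ over $\theta_n+\mathcal V_n$ also lies inside the ball. This proves the first assertions.

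*Step 4: the constraints are inactive.* Now let $1/(2r)\le\nu<1/3$, so that $q^{-r}=O(n^{-1/2})$ and $q^{3/2}/n=o(n^{-1/2})$. The score equation for $\check\theta$, together with (A4) and (A5), gives

$$H(\check\theta-\theta_0,w)=\mathbb P_n\dot m[w]+o_p(n^{-1/2})\|w\|\quad\text{uniformly over }w\in\mathcal V_n.\tag{A6}$$

The $k$th B-spline coefficient of $\check\theta-\theta_n$ equals $H(\check\theta-\theta_n,w_k)$ for some $w_k\in\mathcal V_n$ with $\|w_k\|\le Cq^{1/2}$. By (A6), it equals $\mathbb P_n\dot m[w_k]+O_p\{(q/n)^{1/2}\}$, uniformly in $k$.

We have $a(w_k)\le Cq$, so $P|\dot m[w_k]|^p\le C_pq^{p-1}$ for $p\ge2$. Rosenthal's inequality gives $E|\mathbb P_n\dot m[w_k]|^p\le C_p(q/n)^{p/2}$. The largest coefficient is therefore $O_p\{q^{1/p}(q/n)^{1/2}\}$, which is $o_p(1/q)$ for large $p$ because $\nu<1/3$. By Step 1, $\check\theta$ has ordered coefficients with probability tending to one. On that event it equals $\hat\theta$ on $S$.

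*Step 5: functionals.* Let $v_n$ be the $H$-orthogonal projection of $v_\ell$ on $\mathcal V_n$. Splines approximate continuous functions uniformly, and these are dense in $L_2(\mu)$, so $\|v_n-v_\ell\|\to0$. By orthogonality,

$$\ell(\hat\theta-\theta_0)=H(v_n,\hat\theta-\theta_0)+H(v_\ell-v_n,\theta_n-\theta_0).$$

The last term is $o(q^{-r})=o(n^{-1/2})$. The first is $\mathbb P_n\dot m[v_n]+o_p(n^{-1/2})$ by (A6). Finally, $\sqrt n\,\mathbb P_n\dot m[v_n-v_\ell]$ has mean zero and variance tending to zero. ∎

### Proof of Theorem 2 (Rate of Convergence and Asymptotic Normality)

Equations (7), (A2) and (2) give $P\dot m[v]=0$ for bounded $v$, and by continuity for all $v\in\mathcal H$. To bound $H$ below, put $u(t)=b^TZ+f(t)$. By (A3),

$$H(v,v)\ge cE\sum_{j\ge2}\Delta N_j(\Delta f_j)^2+cE\{e^{\beta_0^TZ}u(Y)^2\}.$$

Since $K$ is bounded, (A1) gives

$$E\sum_j\Delta N_ju(T_j)^2\le CE\Big\{R_K\sum_ju(T_j)^2\Big\}\le CE\Big[R_K\Big\{u(Y)^2+\sum_{j\ge2}(\Delta f_j)^2\Big\}\Big].$$

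By (A1) and (2), $E\{R_Ku(Y)^2\}=E\{e^{\beta_0^TZ}u(Y)^2\}$. Also by (A1), $R_K$ may be replaced by $R_j$ in the last sum. The right side is therefore at most $CH(v,v)$.

The infimum of the left side over $f$ is a quadratic form in $b$, and it is positive definite by C6. Hence $|b|^2\le CH(v,v)$. The first inequality in C5 then gives $\int f^2d\mu\le CH(v,v)$.

Lemma A2 now applies. It gives the rate, because $|\hat\theta-\theta_0|_\infty=o_p(1)$ allows us to pass from $g$ to $\Lambda$. With $\ell(b,f)=b_i$ it gives the normal limit.

The $(i,k)$ entry of the sandwich matrix is $\mathbb P_n(\dot m_{\hat\theta}[\hat v_i]\dot m_{\hat\theta}[\hat v_k])$, where $\hat v_i\in\mathcal V_n$ solves $-\mathbb P_n\ddot m_{\hat\theta}[\hat v_i,(b,f)]=b_i$ on $\mathcal V_n$. Let $v_{in}$ be the projection of $v_i$ from Step 5. By (A4), $\|\hat v_i-v_{in}\|=o_p(1)$. The derivative bounds give

$$\mathbb P_n(\dot m_{\hat\theta}[\hat v_i]-\dot m[v_i])^2\le C\mathbb P_nW^2\big\{a(\hat v_i-v_{in})^2+|\hat\theta-\theta_0|_\infty^2a(v_{in})^2+a(v_{in}-v_i)^2\big\}.$$

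This is $o_p(1)$ by Step 2 and Markov's inequality. The law of large numbers completes the proof. ∎

### Proof of Theorem 3 (Nonidentifiability)

Take $s,t$ and $U$ from the proof of Theorem 1(b). Choose $k$ such that $A=\{U>0,N(s)=k\}$ has positive probability. Use the scheme of that proof with this $A$, and let $S'=\{s,t,\tau\}\setminus\{0\}$.

Put $D_1=N(t)-N(s)$, $D_2=N(\tau)-N(t)$ and $p=E(D_1|A)/E(D_1+D_2|A)$. Since $U>0$ on $A$ and the forecasts are positive,

$$\frac{\Lambda_0(t)-\Lambda_0(s)}{\Lambda_0(\tau)-\Lambda_0(s)}<p<1 .$$

Let $\Lambda^\dagger$ be a smooth function with positive derivative that agrees with $\Lambda_0$ at $0$, $s$ and $\tau$, and has $\Lambda^\dagger(t)=\Lambda_0(s)+p\{\Lambda_0(\tau)-\Lambda_0(s)\}$. Then $\Lambda^\dagger(t)\ne\Lambda_0(t)$.

Define $N^\dagger=N$ at $0$, $s$ and $\tau$. On $A$ set $N^\dagger(t)=N(t)$. On $A^c$ let $N^\dagger(t)-N(s)$ be conditionally binomial with parameters $D_1+D_2$ and $p$. Between successive dates, place the events independently with density proportional to the derivative of $\Lambda^\dagger$. Let $(\mathcal G_u)$ be the augmented natural filtration of $N^\dagger$, with $1_A$ added at time $s$, and use the same visit times. The observed data are unchanged, and $N^\dagger$ has mean function $\Lambda^\dagger$.

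Because $N(s)$ is constant on $A$, the identity

$$E[N^\dagger(t)-N^\dagger(s)|\mathcal G_s]=p\,E[N^\dagger(\tau)-N^\dagger(s)|\mathcal G_s]$$

holds on $A$ by the choice of $p$. It holds on $A^c$ by construction. This is (3) at time $s$. At time $t$ only one later date remains, so (3) is automatic. If $s>0$, then $\mathcal G_0$ is trivial and (3) holds at time $0$ with $\xi_0=1$. Hence $\mathrm M(S')$ holds.

The exit $Y=\tau$ is noninformative. At each date of $S'$ a positive increment is recorded with positive probability, so C4 and C5 hold. C6 is vacuous. ∎

### Proof of Theorem 4 (Exit Fixed at Entry)

The score of (6) is $\dot m^c[f]=\sum_jR_j\Delta(\Lambda_0f)_j-N(Y)f(Y)$. By (A2), both terms have conditional mean $\xi_0\Lambda_0(Y)f(Y)$ given $\mathcal F_0$, so $P\dot m^c[f]=0$. By (A3) and C7, $H^c=-P\ddot m^c$ satisfies $H^c(f,f)\ge c\|f\|^2$ on $\mathcal H$. Thus Lemma A2 applies to $\delta=\tilde g_n-g_0$, normalized to lie in $\mathcal H$.

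Put $\bar Z=(1,Z^T)^T$ and $\ell(f)=E\{\bar Z\bar R(g_0)f(Y)\}$. Each coordinate of $\ell$ is continuous by C5. Step 2 of Lemma A2, applied separately to $\tilde g_n-g_n$ and with the bound $\sup|g_n-g_0|=O(q^{-r})$, gives

$$\mathbb P_nW\delta(Y)^2=O_p(\epsilon_n^2),\qquad(\mathbb P_n-P)\{\bar Z\bar R(g_0)\delta(Y)\}=O_p(\epsilon_n^2).$$

Expanding $e^{-\delta(Y)}$, we obtain

$$\mathbb P_n\bar Z\{\bar R(\tilde g_n)-e^{\beta_0^TZ}\}=\mathbb P_n\bar Z\{\bar R(g_0)-e^{\beta_0^TZ}\}-\ell(\delta)+O_p(\epsilon_n^2).$$

The first term on the right has mean zero, since $E[\bar R(g_0)|Z]=E(\xi_0|Z)=e^{\beta_0^TZ}$.

The left side is the gradient at $(0,\beta_0)$ of the concave second-step criterion. The Hessian of that criterion converges locally uniformly, and its limit at $(0,\beta_0)$ is $-\Omega$, where $\Omega=E(\bar Z\bar Z^Te^{\beta_0^TZ})$ is nonsingular. Hence $(\tilde a_n,\tilde\beta_n-\beta_0)=O_p(\epsilon_n)$, which gives the rate.

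If $1/(2r)\le\nu<1/3$, then $\epsilon_n^2=o(n^{-1/2})$. Lemma A2 shows that $(\tilde a_n,\tilde\beta_n)$ is asymptotically linear with influence function

$$\Omega^{-1}\big[\bar Z\{\bar R(g_0)-e^{\beta_0^TZ}\}-\dot m^c[v_\ell]\big],\tag{A7}$$

where $H^c(v_\ell,\cdot)=\ell$ coordinatewise. This function is square integrable. ∎

### Proof of Theorem 5 (Localization of Dropout Bias)

The argument adapts the energy method for Saint-Venant's principle (Toupin 1965). In this proof sums run over $j\le J$, and (A1) is used with $J$ in place of $K$. In particular, $ER_J=e_0$. Put $L=\kappa\Lambda^*$ and $\delta=L-\Lambda_0$.

*Step 1: an optimality condition.* Let $h$ be bounded, vanish at $0$, be constant on $[\tau_1,\tau]$, and make $L+h$ nondecreasing. Compare $\Lambda^*$ with $\Lambda^*+\varepsilon h/\kappa$ and let $\varepsilon\downarrow0$. Since $\Delta h_j\ge-\Delta L_j$, monotone convergence gives

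$$E\sum_j\Delta N_j\frac{\Delta h_j}{\Delta L_j}\le e_0h(\tau_1).\tag{A8}$$

Here $\Delta L_j>0$ a.s. on $\{\Delta N_j>0\}$, because $Pm$ is finite at a maximizer. Terms with $\Delta N_j=0$ are read as zero. Each term is at least $-\Delta N_j$, so all terms are integrable.

For $0\le x<y\le\tau_1$, take $h(t)=L(x)-L\{(t\vee x)\wedge y\}$. Then $|\Delta h_j|\le\Delta L_j$, and $\Delta h_j=0$ unless $T_j>x$ and $T_{j-1}<y$. Hence (A8) gives

$$e_0\{L(y)-L(x)\}\le E\big[N\{(y+s_1)\wedge\tau\}-N\{(x-s_1)\vee0\}\big].$$

It follows that $\Delta L_j\le C$ and $|\Delta\delta_j|\le C$ whenever $T_j\le\tau_1$.

*Step 2: an energy inequality.* Define $G(u)=E\sum_jR_j(\Delta\delta_j)^21\{T_j\le u\}$. For $u\le\tau_1$ let $k(t)=\delta(t\wedge u)$. The function $L-k$ is nondecreasing, so (A8) applies with $h=-k$. By (A1), $E\sum_jR_j\Delta k_j=e_0\delta(u)$. Adding these two relations gives

$$E\sum_jR_j\,\Delta k_j\,\frac{\Delta\delta_j}{\Delta L_j}\le0 .$$

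The terms with $T_j\le u$ contribute at least $cG(u)$, and those with $T_{j-1}\ge u$ vanish. For the remaining term, $\Delta k_j=\delta(u)-\delta(T_{j-1})\le\Delta L_j$. There are two cases.

* If $\Delta L_j\ge\Delta\Lambda_{0j}/2$, then $-\Delta k_j\Delta\delta_j/\Delta L_j\le C\{(\Delta k_j)^2+(\Delta\delta_j)^2\}$.
* Otherwise $\Delta\delta_j\le-c$, and $-\Delta k_j\Delta\delta_j/\Delta L_j\le|\Delta\delta_j|\le C(\Delta\delta_j)^2$.

Therefore

$$G(u)\le CE\sum_jR_j\big[(\Delta\delta_j)^2+\{\delta(u)-\delta(T_{j-1})\}^2\big]1\{T_{j-1}<u<T_j\}.\tag{A9}$$

*Step 3: decay.* Fix $0<x\le\tau_1-3s_1$. Let $I=[x,x+2s_1]$, $I'=[x+s_1,x+2s_1]$ and $\pi(B)=E\sum_jR_j1_B(T_{j-1})$. Every subject has at least one visit in $I'$ and at most $1+2s_1/s_0$ visits in $I$. By (A1),

$$e_0\le\pi(I')\le\pi(I)\le C .$$

Put $Q=G(x+3s_1)-G(x)$. Since $T_{j-1}\in I$ implies $x<T_j\le x+3s_1$, C8 provides a constant $a$ with $\int_I(\delta-a)^2d\pi\le CQ$. There is then a point $u\in I'$ with $\{\delta(u)-a\}^2\le CQ$. For this $u$, every term of (A9) has $T_{j-1}\in I$. Hence

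$$G(x)\le G(u)\le C\{G(x+3s_1)-G(x)\}.$$

By Step 1 and (A1), $G$ increases by at most a constant over any subinterval of $[0,\tau_1]$ of length at most $3s_1$. The last display therefore shows that $G\le C$ on $[0,\tau_1]$. It also shows that $G(x)\le\rho\,G(x+3s_1)$ for a constant $\rho<1$. Iteration gives $G(x)\le Ce^{-c(\tau_1-x)}$ for $x\le\tau_1$.

*Step 4: from increments to levels.* Let $V(x)=\sum_j|\Delta\delta_j|1\{T_j\le x\}$, so that $|\delta(T_j)|\le V(x)$ when $T_j\le x$. Split this sum into windows of length $s_1$, each containing a bounded number of visits. Minkowski's inequality and (A1) give

$$[E\{R_JV(x)^2\}]^{1/2}\le C\sum_{i\ge0}G(x-is_1)^{1/2}\le Ce^{-c(\tau_1-x)/2},$$

where $G=0$ on $(-\infty,0]$. By (A1) once more,

$$E\sum_j\Delta N_j\delta(T_j)^21\{x-s_1<T_j\le x\}\le CE\{R_JV(x)^2\}\le Ce^{-c(\tau_1-x)}.$$

Summing this bound over the windows ending at $x,x-s_1,x-2s_1,\dots$ proves the theorem. ∎
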